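# The Security Exponent of One-message Key Agreement With Subexponentially Many Random Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-message secret key agreement (OM-SKA), Alice and Bob hold $n$ correlated samples and Alice sends one public message. Against an unbounded eavesdropper the best key rate is the one-way secret key capacity $C$. We ask whether hashing can buy more security when the eavesdropper must pay for her hash evaluations. We model the hash function as a random oracle, leave local computation free, and count the oracle calls and key guesses needed to find the key. For every finite IID source we prove that the best exponent of this count is exactly $C$, provided Alice and Bob make subexponentially many calls. The converse is a finite blocklength attack that also covers independent, non-identical samples. We then show that hashing can still help below the exponential scale. We construct a source with $C=0$, on which every reliable oracle-free protocol falls to one guess, and on which a constant number of oracle calls gives security $e^{\Omega(\sqrt n)}$.

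## I. Introduction

Secret key agreement (SKA) lets Alice and Bob turn correlated observations into a key that is hidden from Eve. In the source model [2], [3], the three parties observe $X^n$, $Y^n$ and $Z^n$, and Eve hears all communication. If only Alice speaks, the highest key rate is the one-way secret key (OW-SK) capacity $C_s^{ow}(X,Y|Z)$.

Sharifian, Poostindouz and Safavi-Naini [1] achieve this capacity with one message and two hash functions, and they bound the key length for independent samples that need not be identically distributed. Their Bob searches a list for the string with the announced hash value. They compare protocols by the work of Alice and Bob, and give Eve unlimited power.

Suppose that Eve's hash evaluations are counted too. A key of $nC_s^{ow}$ nats already forces her to make about $e^{nC_s^{ow}}$ guesses. A cryptographic hash function gives Alice new options: she can lock data under passwords derived from $X^n$, publish many locks, and nest them. *Can such a protocol extract more security from each sample than the OW-SK capacity?*

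The capacity converse does not answer this. Indeed, obfuscation gives computational security over channels with zero secrecy capacity [4], [5]. Nor do the classical attacks on random oracle protocols [6], [7], which assume that Alice and Bob start with independent inputs.

**Our Work.** We model the hash function as a random oracle and charge only for oracle calls and key guesses. We prove two results.

1. Consider any OM-SKA protocol on $n$ independent samples from finite alphabets, with error $\epsilon$ and fewer than $T$ calls per party. If $n\ge81\ln(T/\delta)$, Eve finds the key with probability at least $1-\epsilon-\delta$ using
$$\exp\Big(\sum_j C_j+O\big(\ln(|\mathcal X|+1)\,n^{3/4}\ln^{1/4}(T/\delta)\big)\Big)$$
calls and guesses, where $C_j$ is the OW-SK capacity of the $j$-th sample (Theorem 1). For IID sources and $T=e^{o(n)}$, the optimal security exponent is therefore exactly $C_s^{ow}$ (Corollary 1).

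2. The remainder cannot be reduced to $o(\sqrt n)$, even at zero capacity. There is a source with $|\mathcal X|=4$ and $C_s^{ow}=0$ on which a constant number of calls gives security $e^{\Omega(\sqrt n)}$, for any fixed error (Theorem 2). As in [1], Bob's local search takes exponential time.

The main obstacle in Theorem 1 is that Eve cannot recognize which of her calls were also made by Alice. We let her search a tree of guesses. Either the tree is small and she searches all of it, or most of its nodes contain a hidden call of Alice. The second case cannot recur often, because the samples have only $O(n)$ entropy.

**Related Works.** Learning the heavy queries of a protocol is due to Impagliazzo and Rudich [6] and Barak and Mahmoody [7], and we use it as a subroutine. Our Lemma 1 follows the change of measure method of Gu and Effros [8] and Tyagi and Watanabe [9]. Locking keys under noisy passwords appears in the fuzzy extractors of Canetti et al. [10]. Fuller, Meng and Reyzin [11] showed that computationally secure sketches obey coding bounds; their negative result concerns sketches rather than general protocols. Sharifian and Safavi-Naini [12] compose information-theoretic OM-SKA with computational encryption. We know of no earlier bound of the above form for general OM-SKA with a random oracle.

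**Organization.** Section II gives the model and Section III the facts we need about the OW-SK capacity. Section IV presents the attack and Section V the zero-capacity protocol. Section VI compares the results with earlier work.

## II. Background

### A. Notations and definitions

All alphabets are finite, $|\mathcal X|\ge2$, and logarithms are natural. The one exception is the binary entropy $h_2$, which is in bits. We write $[T]=\{1,\dots,T\}$ and
$$\ell=\ln(|\mathcal X|+1)>1 .$$
The source consists of *independent experiments*: $P_{X^nY^nZ^n}=\prod_jP_{X_jY_jZ_j}$.

### B. Hash functions

A random function $g$ with $N$ values is *2-universal* if $\Pr[g(x)=g(x')]\le1/N$ for all $x\ne x'$. Such a function has a public description, and evaluating it is local computation.

A *random oracle* is a uniformly random function $\mathsf O:\mathcal D\to\mathcal R$, independent of the source. The protocol chooses the finite sets $\mathcal D$ and $\mathcal R$. All parties access $\mathsf O$ through classical, adaptive calls.

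### C. SKA in source model with an oracle

**Definition 1.** In a *$(T,\epsilon)$-protocol*, where $T\ge2$, Alice computes a message $F$ and a key $K_A$ from $X^n$, and Bob computes $K_B$ from $(Y^n,F)$. Each uses private coins and fewer than $T$ oracle calls, and $\Pr[K_A\ne K_B]\le\epsilon$.

An *attack with work $W$* receives $(Z^n,F)$, makes at most $W$ calls, and outputs a list of at most $W$ keys. It *succeeds* if the list contains $K_A$.

A list is the natural output when the key is later used in a way that lets Eve test guesses. If the key alphabet is much larger than $W$, a successful attack also distinguishes the key from uniform.

**Definition 2.** The *security exponent* of an IID source is the supremum of the rates $R$ with the following property. There are $(T_n,\epsilon_n)$-protocols with $\ln T_n=o(n)$ and $\epsilon_n\to0$, against which the best attack with work $e^{nR}$ succeeds with probability tending to zero.

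## III. One-way Secret Key Capacity

Ahlswede and Csiszár [2] proved that
$$C_s^{ow}(X,Y|Z)=\max\,[\,I(U;Y|V)-I(U;Z|V)\,],\tag{1}$$
where the maximum is over $(U,V)-X-(Y,Z)$. Let $C_j=C_s^{ow}(X_j,Y_j|Z_j)$ and $C_\Sigma=\sum_jC_j$.

The capacity, Bob's error and Eve's success probability depend only on the marginals $P_{X_jY_j}$ and $P_{X_jZ_j}$. We therefore assume throughout that $Y_j$ and $Z_j$ are independent given $X_j$.

We use the following identity [13, Lemma 17.12], which holds for every joint distribution. With $V_j=(G,Y^{j-1},Z_{j+1}^n)$,
$$H(S|Z^n,G)-H(S|Y^n,G)=\sum_j\big[I(S;Y_j|V_j)-I(S;Z_j|V_j)\big].\tag{2}$$

The next lemma says that whatever Bob can decode is rarely very improbable for Eve. It is proved in the Appendix.

**Lemma 1.** *Let $(S,G)-X^n-(Y^n,Z^n)$, and let $\hat S$ be computed from $(Y^n,G)$ and independent coins. For $0<\gamma\le n$,*
$$\Pr\big[\hat S=S,\ -\ln P(S|Z^n,G)\ge C_\Sigma+11\ell\sqrt{n\gamma}\,\big]\le e^{-\gamma}.$$

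## IV. $\mathbf A_{\rm SKA}$: An Attack on One-message SKA

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for every source of independent experiments. Let $0<\delta<1$, $k=\ln(T/\delta)$ and $n\ge81k$. Against every $(T,\epsilon)$-protocol there is an attack that succeeds with probability at least $1-\epsilon-\delta$ and whose work satisfies*
$$\ln W\le C_\Sigma+c\,\ell\,n^{3/4}k^{1/4}.$$

### A. The attack

Add a disjoint copy of the key alphabet to $\mathcal D$, and let each party finish with a call at its own key. Nothing in the protocol depends on the answers on this copy, so Eve can sample them herself. She outputs the points of the copy that she has called. It now suffices to make her call the point $K_A$.

By repeating calls we may assume that each party makes exactly $T$. Let $Q_1,\dots,Q_T$ be Alice's calls and $\mathcal Q$ their set. Let $V_A$ be her view, consisting of her samples, coins and oracle answers. Write $(Y^n,Z^n)$ as a function of $X^n$ and of noise $\xi$ independent of $(V_A,\mathsf O)$. We include Bob's coins in $\xi$.

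Set
$$r=\lfloor(n/k)^{1/4}\rfloor\ge3,\qquad m=r^2,\qquad\gamma=4mk\le4n/r^2\le n .$$

*Records.* A *record* $\omega$ is a value of $F$ followed by a list of *claims* "$Q_t=q$" and *answers* "$\mathsf O(q)=y$". We also write $\omega$ for the event that all its entries are true. Let $\operatorname{dom}\omega$ be the set of answered points, and let $p_\omega(q)=\Pr[q\in\mathcal Q\mid\omega]$.

To take the *$\theta$-closure* of a record, repeatedly call the first unanswered point with $p_\omega(q)\ge\theta$ and append its answer, where $\omega$ is the current record. Stop when no such point remains, when the record has probability zero, or after
$$M(\theta)=\lceil Te^\gamma/\theta\rceil$$
calls. The closure is *complete* if no such point remains. A complete closure of positive probability answers every claimed point. Closures do not use $Z^n$.

The remaining parameters are
$$\lambda=C_\Sigma+11\ell\sqrt{n\gamma}+\gamma,\qquad N=\lceil2T^me^{\lambda+\gamma}\rceil,\qquad N'=\lceil Ne^\gamma\rceil,$$
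$$\theta_2=\frac{e^{-2\ell n/m-\gamma}}{T},\qquad\theta_1=\frac{e^{-2\ell n/r-\gamma}}{N\,M(\theta_2)}\le\theta_2 .$$

*The search tree.* Fix a record $\omega$ and a sequence $z^n$. The *weight* of a record $\rho$ extending $\omega$ is
$$w(\rho)=|\mathcal R|^{|\operatorname{dom}\rho\setminus\operatorname{dom}\omega|}\,\Pr[\rho\mid\omega,Z^n=z^n].$$
For a function $o:\mathcal D\to\mathcal R$, the tree $\mathcal T(\omega,z^n,o)$ has root $\omega$ and depth at most $m$. To *expand* a node, take its $\theta_2$-closure using $o$ as the oracle; the root counts as its own closure. The children of a node at depth less than $m$ are the records of weight at least $e^{-\lambda}$ obtained by appending one claim to its closure. If $\Pr[\omega,Z^n=z^n]=0$, the tree is just the root.

> **Attack 1: $\mathbf A_{\rm SKA}$**
>
> **Input:** $z^n$ and $F$.
>
> Draw $I_0,\dots,I_{r-1}$ uniformly from $[N']$. Let $\omega$ be the $\theta_1$-closure of $F$, and run Search$(\omega,0)$.
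>
> **Search$(\omega,d)$:**
> 1. Expand the nodes of $\mathcal T(\omega,z^n,\mathsf O)$ in breadth-first order, stopping after $N'$ expansions.
> 2. If the whole tree was expanded, or $d=r-1$, return.
> 3. Let $\rho$ be the $I_d$-th expanded node. For every $q\in\operatorname{dom}\rho\setminus\operatorname{dom}\omega$ and every $u\in[T]$, append "$Q_u=q$" to $\omega$, take the $\theta_1$-closure $\omega'$, and run Search$(\omega',d+1)$.

### B. Analysis

We follow the branches on which all claims are true. Let $\Omega_\emptyset$ be the $\theta_1$-closure of $F$. For a fixed sequence $\mathbf u$ over $[T]$, obtain $\Omega_{\mathbf uu}$ from $\Omega_{\mathbf u}$ by appending the true value of $Q_u$ and taking the $\theta_1$-closure. Starting from $\Omega_{\mathbf u;\emptyset}=\Omega_{\mathbf u}$, define $\Omega_{\mathbf u;\mathbf t}$ in the same way with $\theta_2$-closures. Here $|\mathbf u|\le r$ and $|\mathbf t|\le m$.

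We call these random variables, and their intermediate stages, *true records*. In a true record $\Omega$, the entries so far determine what is revealed next. Hence, for each possible value $\omega$, the event $\{\Omega=\omega\}$ is exactly the event $\omega$.

Let $\mathsf O^\dagger$ be an independent random oracle. For a true record $\Omega$, let $\mathsf O_\Omega$ equal $\mathsf O^\dagger$ on $\mathcal Q\setminus\operatorname{dom}\Omega$ and $\mathsf O$ elsewhere. Thus $\mathsf O_\Omega$ forgets the calls of Alice that $\Omega$ has not answered.

**Lemma 2.** *(a) Each closure in a true record is incomplete with probability at most $e^{-\gamma}$.*

*(b) Given $(\Omega,V_A,\xi)$, the function $\mathsf O_\Omega$ is uniform among the functions that agree with the answers in $\Omega$.*

*Proof.* (a) Each call of a $\theta$-closure is a new point, and it lies in $\mathcal Q$ with conditional probability at least $\theta$. The expected number of calls is therefore at most $T/\theta$. Apply Markov's inequality.

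(b) Given $(V_A,\xi)$, the oracle is uniform outside $\mathcal Q$. The view $V_A$ determines $F$ and the truth of all claims, so conditioning on $\Omega$ only fixes the values on $\operatorname{dom}\Omega$. The remaining values on $\mathcal Q$ are resampled. ∎

The next lemma limits how often the samples can expose an unlikely call of Alice.

**Lemma 3.** *Let $\Omega_0,\dots,\Omega_j$ be true records, where $\Omega_i$ is obtained from $\Omega_{i-1}$ by a claim with fixed index $t_i$ and a closure. Let $\mathcal L(\omega,x^n,\xi,o)$ be a set of at most $L$ points, and put $\theta=e^{-2\ell n/j-\gamma}/L$. The probability that*
$$Q_{t_i}\in\mathcal L(\Omega_{i-1},X^n,\xi,\mathsf O_{\Omega_{i-1}})\quad\text{and}\quad p_{\Omega_{i-1}}(Q_{t_i})<\theta\tag{3}$$
*for all $i\le j$ is at most $(j+1)e^{-\gamma}$.*

*Proof.* Let $\mathcal L^*(\omega,x^n,\xi)$ consist of the points that belong to $\mathcal L(\omega,x^n,\xi,o)$ for at least an $e^{-\gamma}$ fraction of the functions $o$ agreeing with $\omega$. It has at most $Le^\gamma$ points. Since $V_A$ determines $Q_{t_i}$ and $X^n$, Lemma 2(b) shows that $Q_{t_i}\in\mathcal L\setminus\mathcal L^*$ with probability at most $e^{-\gamma}$. So we may replace $\mathcal L$ by $\mathcal L^*$ in (3), at a total cost of $je^{-\gamma}$.

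Fix $\xi$, and substitute a fixed string $x^n$ for the argument $X^n$ of $\mathcal L^*$, without conditioning on $X^n$. The $i$-th event is now determined by $\Omega_i$. Given $\Omega_{i-1}$, it has probability at most $Le^\gamma\theta=e^{-2\ell n/j}$. All $j$ events therefore occur with probability at most $e^{-2\ell n}$. A union bound over $x^n$ gives $|\mathcal X|^ne^{-2\ell n}\le e^{-\gamma}$. ∎

**Lemma 4.** *Fix $\mathbf u$ and put $\Omega=\Omega_{\mathbf u}$. Outside an event of probability at most $8T^{2m}e^{-\gamma}$, the following hold.*

*(a) Every $\Omega_{\mathbf u;\mathbf t}$, including $\Omega$, is a complete closure.*

*(b) The tree $\mathcal T(\Omega,Z^n,\mathsf O_\Omega)$ has at most $N$ nodes.*

*(c) If $K_A=K_B$, the closure of some node of $\mathcal T(\Omega,Z^n,\mathsf O)$ answers the point $K_A$.*

*Proof.* There are at most $2T^m$ sequences $\mathbf t$. By Lemma 2(a), part (a) fails with probability at most $2T^me^{-\gamma}$.

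*Part (b).* Condition on $\Omega=\omega$ and $Z^n=z^n$, and fix the indices $\mathbf t$ of the new claims. The possible nodes with these indices are values of a single true record, so they are disjoint events. By Lemma 2(b), such a record $\rho$ appears in the tree with probability at most $|\mathcal R|^{-|\operatorname{dom}\rho\setminus\operatorname{dom}\omega|}$. The expected total weight of these nodes is thus at most 1.

Every node has weight at least $e^{-\lambda}$. The expected size of the tree is therefore at most $2T^me^\lambda$, and (b) fails with probability at most $e^{-\gamma}$.

*Part (c): Bob's path.* Assume (a), and put $\Omega_0=\Omega$. Suppose that Bob, in his real execution, calls a point of $\mathcal Q\setminus\operatorname{dom}\Omega_{i-1}$. Let his $b_i$-th call be the first such call, choose $t_i$ so that this point is $Q_{t_i}$, and put $\Omega_i=\Omega_{\mathbf u;t_1\dots t_i}$. Completeness gives $b_1<b_2<\cdots$ and $p_{\Omega_{i-1}}(Q_{t_i})<\theta_2$.

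When Bob is run with $\mathsf O_{\Omega_{i-1}}$, he makes the same first $b_i$ calls. Hence (3) holds with $\mathcal L$ equal to his set of calls, $L=T$ and $\theta=\theta_2$. Apply Lemma 3 to each of the $T^m$ index sequences of length $m$. Except with probability $T^m(m+1)e^{-\gamma}$, the construction stops at some $\Omega_j$ with $j<m$. All calls common to Alice and Bob are then answered in $\Omega_j$. If $K_A=K_B$, these include $K_A$.

*Part (c): weights.* It remains to show that this path lies in the tree. Fix $i\le m$ and sequences $t_1,\dots,t_i$ and $b_1,\dots,b_i$. Write $\Omega_{i-1}$ for $\Omega_{\mathbf u;t_1\dots t_{i-1}}$, and let $\rho_i$ be $\Omega_{i-1}$ followed by the true claim about $Q_{t_i}$. Put
$$S=(Q_{t_1},\dots,Q_{t_i}),\qquad G=(\Omega,\mathsf O_{\Omega_{i-1}}).$$
Here $G$ contains the entire function table. The pair $(S,G)$ is generated without $\xi$, so $(S,G)-X^n-(Y^n,Z^n)$.

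Let $\hat S$ list Bob's calls numbered $b_1,\dots,b_i$ when he is run with $\mathsf O_{\Omega_{i-1}}$. Whenever the fixed sequences are an initial part of Bob's path, $\hat S=S$.

Given $\Omega=\omega$, let $\mu$ be the uniform distribution on functions agreeing with $\omega$. Let $\rho(s,o)$ be the record built from $\omega$ with claimed values $s$ and oracle $o$, ending just after the $i$-th claim. The event $\{S=s,\ \mathsf O_{\Omega_{i-1}}=o\}$ is the intersection of the event $\rho(s,o)$ with $\{\mathsf O_{\Omega_{i-1}}=o\}$. By Lemma 2(b),
$$\Pr[S=s,\ \mathsf O_{\Omega_{i-1}}=o\mid\omega,z^n]=w(\rho(s,o))\,\mu(o).$$
Consequently
$$w(\rho_i)=P(S|Z^n,G)\,\Lambda ,$$
where $\Lambda$ is the ratio $\Pr[\mathsf O_{\Omega_{i-1}}=o\mid\omega,z^n]/\mu(o)$ at the realized values.

Summing over the functions $o$ on which this ratio is below $e^{-\gamma}$ gives $\Pr[\Lambda<e^{-\gamma}]\le e^{-\gamma}$. Together with Lemma 1, this yields
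$$\Pr[\hat S=S,\ w(\rho_i)<e^{-\lambda}]\le2e^{-\gamma}.$$
There are at most $2T^{2m}$ choices of the two sequences. Except with probability $4T^{2m}e^{-\gamma}$, every $\rho_i$ on Bob's path is therefore a node, which proves (c).

Since $m+1\le T^m$, the failure probabilities sum to at most $8T^{2m}e^{-\gamma}$. ∎

**Proof of Theorem 1.**

*Success.* Define $\mathcal L(\omega,x^n,\xi,o)$ to be the set of points called when all of $\mathcal T(\omega,z^n,o)$ is expanded, provided this tree has at most $N$ nodes. Otherwise let it be empty. Thus $|\mathcal L|\le NM(\theta_2)$. We exclude three kinds of events.

- For each $\mathbf u$ with $|\mathbf u|<r$, the exceptional event of Lemma 4.
- For each such $\mathbf u$, the event that $\mathcal T(\Omega_{\mathbf u},Z^n,\mathsf O)$ has more than $N'$ nodes and its $I_{|\mathbf u|}$-th node belongs to $\mathcal T(\Omega_{\mathbf u},Z^n,\mathsf O_{\Omega_{\mathbf u}})$, while the latter tree has at most $N$ nodes. This has probability at most $N/N'\le e^{-\gamma}$.
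- For each $\mathbf u$ of length $r$, the event of Lemma 3 along the prefixes of $\mathbf u$, with this $\mathcal L$ and $\theta=\theta_1$.

Their total probability is at most
$$20\,T^{2m+r}e^{-\gamma}=20\,T^{r-2m}\delta^{4m}\le\delta .$$
Assume that none of them occurs and that $K_A=K_B$.

Consider a call Search$(\Omega_{\mathbf u},|\mathbf u|)$ made by Eve; the first call has this form. If she expands the whole tree, she calls $K_A$ by Lemma 4(c).

Otherwise, the $I_{|\mathbf u|}$-th node $\rho$ is not in the tree built with $\mathsf O_{\Omega_{\mathbf u}}$. The two oracles must then differ on $\operatorname{dom}\rho$, so $\rho$ answers a point of $\mathcal Q\setminus\operatorname{dom}\Omega_{\mathbf u}$. Let $Q_u$ be the first such point in $\rho$.

Up to the call at $Q_u$, the path to $\rho$ is built identically under both oracles. Hence $Q_u\in\mathcal L(\Omega_{\mathbf u},X^n,\xi,\mathsf O_{\Omega_{\mathbf u}})$. Completeness gives $p_{\Omega_{\mathbf u}}(Q_u)<\theta_1$, so (3) holds at this step. If $|\mathbf u|<r-1$, Step 3 makes the call Search$(\Omega_{\mathbf uu},|\mathbf u|+1)$, and we repeat the argument.

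We have excluded $r$ consecutive steps satisfying (3). So Eve expands the whole tree at one of these true records, and she succeeds.

*Work.* We have $\gamma\le4n/r^2$ and $\ln T\le n/r^4$, so $\ln M(\theta_2)=O(\ell n/r^2)$. Each call of Search makes at most $TmM(\theta_2)$ recursive calls, and the recursion has depth less than $r$. There are thus $e^{O(\ell n/r)}$ calls of Search.

Each of them, together with the closure preceding it, uses at most $M(\theta_1)+N'M(\theta_2)$ oracle calls. Since $\sqrt{n\gamma}\le2n/r$, this number is $e^{C_\Sigma+O(\ell n/r)}$. Finally, $n/r\le\frac43n^{3/4}k^{1/4}$. ∎

**Corollary 1 (Security exponent).** *The security exponent of every finite IID source equals $C_s^{ow}(X,Y|Z)$.*

*Proof.* Theorem 1 with $\delta=1/n$ gives the upper bound. For $R<C_s^{ow}$, there are oracle-free protocols whose keys have a rate above $R$, with vanishing error and vanishing statistical distance from an ideal key ([14]; [1, Corollary 3]). A list of size $e^{nR}$ contains such a key with vanishing probability. When $C_s^{ow}=0$, every negative rate is trivially achievable. ∎

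**Remark 1.** The theorem also holds when Alice chooses $X^n$ as the input of a memoryless wiretap channel. Then $C_\Sigma$ is replaced by $n$ times the secrecy capacity $\max_{P_{UX}}[I(U;Y)-I(U;Z)]$. The distribution of $X^n$ enters only through Lemma 1. In its proof, draw $X_j$ from $\tilde P_{X_j}$ when defining $\bar P$.

## V. $\mathbf\Pi_{\rm lock}$: A Protocol at Zero Capacity

Theorem 1 might suggest that the oracle can be removed from any protocol. The next result shows that it cannot.

**Theorem 2.** *There is an IID source with $|\mathcal X|=4$ and $C_s^{ow}(X,Y|Z)=0$ such that:*

*(a) Against every oracle-free protocol with error $\epsilon\le1/2$, a single guess finds the key with probability at least $1-h_2(\epsilon)$.*

*(b) For every $\epsilon\in(0,1)$ there are constants $T$ and $c'>0$ with the following property. For all large $n$ there is a $(T,\epsilon)$-protocol against which every attack with work $e^{c'\sqrt n}$ succeeds with probability at most $\epsilon$.*

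We construct two decoding tasks. Bob and Eve have the same asymptotic chance of passing either one, but Bob has the better chance of passing both. The oracle lets Alice hide the second task behind the first.

### A. The source

Let $X=(A,B)$ be uniform on $\{\pm1\}^2$. Fix $0<\kappa<1/6$ and $0<\beta<1$. For $a,b\in[-1,1]$ and $v\in[-1,1]^5$, put
$$p_{a,b}(v)=1+\kappa\,[\,a(v_1+v_2)+b(v_3+v_4)+(1-b)v_5\,].$$
Let $\mathcal V_\pm$ be the set of $v\in\{\pm1\}^5$ with $v_1v_2v_3v_4v_5=\pm1$.

- With probability $\beta$, Bob receives $v\in\mathcal V_+$, drawn with probability $p_{A,B}(v)/16$. Otherwise he receives an erasure.
- With probability $\beta$, Eve receives $v\in\mathcal V_-$, drawn with probability $p_{A,B}(v)/16$. Otherwise she receives $B$.

Write $\mathbb E_\pm$ for the uniform average over $\mathcal V_\pm$, and $\langle\cdot\rangle$ for the uniform average over $[-1,1]^5$. The fundamental theorem of calculus, applied in each coordinate, gives
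$$\mathbb E_+f-\mathbb E_-f=2\,\langle\partial_1\partial_2\partial_3\partial_4\partial_5f\rangle\tag{4}$$
for smooth $f$. In particular, the two averages agree if $f$ omits a coordinate.

Alice generates $U\in\{\pm1\}$ by flipping $A$ with probability $1/4$. She sets $U'=A$ if $U=B=1$, and $U'=0$ otherwise. For an observation $O\in\{Y,Z\}$, define
$$\sigma_1^O=-\ln P(U|O),\qquad\sigma_2^O=-\ln P(U'|O,U,B).$$

**Lemma 5.** *The constants $\kappa$ and $\beta$ can be chosen so that:*

*(a) $C_s^{ow}(X,Y|Z)=0$;*

*(b) for $i=1,2$, the variables $\sigma_i^Y$ and $\sigma_i^Z$ have the same mean $\mu_i$ and the same positive variance;*

*(c) $\operatorname{Cov}(\sigma_1^Y,\sigma_2^Y)>\operatorname{Cov}(\sigma_1^Z,\sigma_2^Z)$.*

*Proof.* Let $\varphi(x)=x\ln x$.

*Part (b).* If $O$ is an erasure or $B$, then $\sigma_1=\ln2$ and $\sigma_2=-\ln P(U'|U,B)$. These cases contribute equally for Bob and Eve. If $O=v$, then
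$$\sigma_1=\ln2-\ln\frac{p_{U/2,0}(v)}{p_{0,0}(v)},\qquad\sigma_2=\mathbf 1[U=B=1]\Big(-\ln P(A|U)-\ln\frac{p_{A,1}(v)}{p_{1/2,1}(v)}\Big).$$
The contribution to a moment of $\sigma_1$ is $\mathbb E_\pm$ of a function that omits $v_3$. For $\sigma_2$ the function omits $v_5$. The moments therefore agree, and neither variable is constant.

*Part (c).* Put $s=\kappa(v_1+v_2)$, $x=\kappa v_5$ and $y=\kappa(v_3+v_4)$. Define
$$f(s,x)=\ln\frac{1+x+s/2}{1+x},$$
$$g(s,y)=\tfrac34\varphi(1+y+s)+\tfrac14\varphi(1+y-s)-\varphi(1+y+s/2).$$
The event $\{U=B=1,\ O\in\mathcal V_\pm\}$ contributes $\frac\beta4\mathbb E_\pm[(\ln2-f)(\psi-g)]$ to $\mathbb E[\sigma_1\sigma_2]$, where $\psi$ is affine in $v_1,\dots,v_4$. Only the term $fg$ survives the derivative in (4). The difference of covariances is therefore
$$\tfrac\beta2\,\kappa^5\,\big\langle\partial_s^2(f_x\,g_{yy})\big\rangle .$$
Taylor expansion in $s$ gives
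$$f_x=-\frac{s}{2(1+x)^2}+\frac{s^2}{4(1+x)^3}+O(s^3),\qquad g_{yy}=\frac{3s^2}{4(1+y)^3}-\frac{3s^3}{8(1+y)^4}+O(s^4).$$
Hence
$$\partial_s^2(f_xg_{yy})=6c_3(x,y)\,s+12c_4(x,y)\,s^2+O(s^3),$$
with $c_3,c_4$ smooth and $c_4(0,0)=3/8$. Under $\langle\cdot\rangle$, the variable $s$ is independent of $(x,y)$ and has mean zero and variance $2\kappa^2/3$. The difference is thus $\frac32\beta\kappa^7(1+O(\kappa))$. It is positive for small $\kappa$, whatever the value of $\beta$.

*Part (a).* Under any distribution of $(A,B)$ with means $(a,b)$, the difference $H(Y)-H(Z)$ equals
$$\Phi(a,b)=\beta(\mathbb E_--\mathbb E_+)\varphi(p_{a,b})-(1-\beta)\eta(b),$$
where $\eta(b)$ is the entropy of a sign with mean $b$. Since $\varphi^{(5)}(x)=-6x^{-4}$, equation (4) gives
$$\Phi=12\beta\kappa^5(\Psi-M\eta),\qquad\Psi=b^2(1-b)\,a^2\langle p_{a,b}^{-4}\rangle,\qquad M=\frac{1-\beta}{12\beta\kappa^5}.$$
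As $\kappa\to0$, the function $a^2\langle p_{a,b}^{-4}\rangle$ tends to $a^2$ in $C^2([-1,1]^2)$. Fix $\kappa$ small enough that (c) holds and that, for some constant $c_0$,
$$\Psi_{aa}\ge b^2(1-b),\qquad|\Psi_{ab}|\le c_0|b|,\qquad|\Psi_{bb}|\le c_0 .$$
Choose $\beta$ so small that $M\ge c_0+2c_0^2$. Since $\eta''=-1/(1-b^2)$, we have $(\Psi-M\eta)_{bb}\ge2c_0^2/(1-b^2)$. The Hessian of $\Psi-M\eta$ has nonnegative diagonal, and its determinant is at least
$$\frac{2c_0^2b^2}{1+b}-c_0^2b^2\ge0 .$$
So $\Phi$ is convex.

For any auxiliary pair in (1), the objective is the expectation of $\Phi$ at the conditional mean of $X$ given $V$, minus its expectation at the conditional mean given both auxiliaries. By Jensen's inequality this is at most zero. This is van Dijk's criterion [15] for Eve to be less noisy than Bob. ∎

### B. The protocol

Split the samples into $J$ blocks of length $\nu=\lfloor n/J\rfloor$. Oracle outputs are long bit strings, truncated as needed, and $\oplus$ denotes bitwise addition.

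> **Protocol 1: $\mathbf\Pi_{\rm lock}$**
>
> 1. Alice draws a uniform key $K_A\in\mathbb F_{2^n}$ and splits it into shares $k_1,\dots,k_J$ by Shamir's scheme [16]. Any $d$ shares determine the key, and fewer reveal nothing.
> 2. In block $j$ she generates $U^\nu$ and $U'^\nu$. She draws 2-universal functions $g_1,g_2$, where $g_i$ has $N_i$ values and $e^{\nu\mu_i+\nu^{1/4}}\le N_i\le2e^{\nu\mu_i+\nu^{1/4}}$.
> 3. For this block she sends $g_1$, $g_1(U^\nu)$ and
> $$\mathsf O(j,1,U^\nu)\oplus\big(B^\nu,\ g_2,\ g_2(U'^\nu),\ \mathsf O(j,2,U'^\nu)\oplus k_j\big).$$
> 4. Bob looks for a unique string with the announced $g_1$-value and posterior probability at least $e^{-\nu\mu_1}$ given $Y^\nu$. He uses it to open the outer lock.
> 5. He recovers $U'^\nu$ in the same way, using $g_2$, the threshold $e^{-\nu\mu_2}$ and the side information $(Y^\nu,U^\nu,B^\nu)$. He then opens $k_j$. If either search fails, he discards the block.
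> 6. He reconstructs the key from $d$ shares.

The searches in Steps 4 and 5 are the reconciliation procedure of [1]. Each party makes at most $2J$ oracle calls.

**Proof of Theorem 2.**

*Part (a).* Let $\phi$ be a uniformly random function from keys to signs. Put $S=\phi(K_A)$ and $G=(F,\phi)$. By (1), (2) and Fano's inequality,
$$H(S|Z^n,G)\le H(S|Y^n,G)\le h_2(\epsilon)\ln2 .$$
A sign with mean $b$ has entropy at least $(1-b^2)\ln2$. Therefore
$$1-h_2(\epsilon)\le\mathbb E\big[\mathbb E[S|Z^n,G]^2\big]=\mathbb E\sum_xP(K_A=x|Z^n,F)^2 .$$
The right side is at most the success probability of Eve's best guess.

*Part (b): parameters.* Let $\Sigma_i^O$ be the sum of $\sigma_i^O$ over a block. Call the block *good* if $\Sigma_i^Y\le\nu\mu_i$ for both $i$. Call it *weak* if $\Sigma_i^Z\le\nu\mu_i+2\alpha\sqrt\nu$ for both $i$.

Two centered jointly Gaussian variables with correlation $\varrho$ are both negative with probability $\frac14+\frac1{2\pi}\arcsin\varrho$. By Lemma 5 and the central limit theorem, we can fix $\alpha>0$ so that the limiting probability of being good exceeds that of being weak.

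Blocks are independent. By the law of large numbers we can fix $J$ and $d$ so that, for large $n$, each of the following has probability at most $\epsilon/2$: fewer than $d$ blocks are good; at least $d$ blocks are weak.

*Reliability.* Bob's $i$-th list has at most $e^{\nu\mu_i}$ strings. Given correct side information, a wrong string in it has the announced hash value with probability at most $e^{-\nu^{1/4}}$. With probability $1-o(1)$, Bob therefore recovers the shares of all good blocks and no wrong share. His error is at most $\epsilon/2+o(1)$.

*Key secrecy.* Let $W\le e^{\alpha\sqrt\nu}$. Give each block $j$ that is not weak a *guard*. This is the point $(j,1,U^\nu)$ if $\Sigma_1^Z>\nu\mu_1+2\alpha\sqrt\nu$, and the point $(j,2,U'^\nu)$ otherwise.

We first show that Eve rarely calls a guard. Fix $j$, and resample the oracle at $(j,1,U^\nu)$ after Alice has run. This does not change whether Eve calls that point. The outer lock is now a one-time pad. Her view is thus generated from $(Z^\nu,g_1,g_1(U^\nu))$ and randomness independent of this block.

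Fix that randomness, $Z^\nu$ and $g_1$. Over all values of $g_1(U^\nu)$, she tries at most $WN_1$ strings. So the probability that she calls the point and $\Sigma_1^Z>\nu\mu_1+2\alpha\sqrt\nu$ is at most
$$WN_1e^{-\nu\mu_1-2\alpha\sqrt\nu}\le2e^{\nu^{1/4}-\alpha\sqrt\nu}=o(1).$$
The same argument applies to $(j,2,U'^\nu)$ once we give Eve $(U^\nu,B^\nu)$ for free. She therefore calls a guard with probability $o(1)$.

Now resample the oracle at all guards. This changes her success probability by $o(1)$. In the new experiment, the share of every block that is not weak is hidden by a one-time pad. The set of weak blocks is independent of the shares. If it has fewer than $d$ elements, her view is independent of $K_A$.

Her success probability is thus at most $\epsilon/2+W2^{-n}+o(1)$. Take $T=2J+1$ and any $c'<\alpha/\sqrt J$. ∎

## VI. Comparison with related results

**AC93, HR05, SPS19** [2], [14], [1]. These works determine or achieve the OW-SK capacity against an unbounded Eve. Corollary 1 extends the converse to protocols that use a random oracle against a query-bounded Eve. It also shows that the protocol of [1] has the optimal security exponent in this larger class.

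**IR89, BM17** [6], [7]. These give polynomial attacks on interactive protocols with independent inputs. Theorem 1 treats one message but allows correlated inputs. By Theorem 2, a polynomial attack does not exist for all sources of zero OW-SK capacity.

**IKLS22, IJLSZ23** [4], [5]. With idealized obfuscation, computational wiretap coding is possible whenever Eve cannot simulate Bob's channel [4]. For binary inputs, indistinguishability obfuscation and injective pseudorandom generators suffice [5].

For example, let Bob have a binary symmetric channel with crossover probability $0.1$, and let Eve have an erasure channel with erasure probability $0.3$. The secrecy capacity is zero, although Eve cannot simulate Bob. By Remark 1, every random oracle scheme for this pair with polynomially many calls is broken with work $\exp(O(n^{3/4}\ln^{1/4}n))$.

| Setting | Honest oracle calls | Logarithm of the best achievable work factor |
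|---|---|---|
| Any finite IID source | $e^{o(n)}$ | $nC_s^{ow}+o(n)$ |
| Source of Section V | none | $O(1)$ |
| Source of Section V | a sufficiently large constant | between $\Omega(\sqrt n)$ and $O(n^{3/4})$ |

*Table I. Security of OM-SKA in the model of Definition 1, for a small fixed error and success probability.*

## VII. Conclusion

When the honest parties make subexponentially many oracle calls, the OW-SK capacity also measures the computational security of one-message key agreement. Hashing cannot raise the exponent, though it can create subexponential security from a source that yields no information-theoretic key.

We have not closed the gap between $\sqrt n$ and $n^{3/4}$. Our zero-capacity example relies on exact ties between Bob and Eve, and we do not know whether a polynomial attack exists when Eve is less noisy by a fixed margin. It is also open whether Bob can be made to run in polynomial time in Theorem 2.

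## Appendix: Proof of Lemma 1

It suffices to treat each fixed value of the decoder's coins. Let $\mathcal E$ be the event in the lemma, and suppose that $\Delta=-\ln P(\mathcal E)<\gamma$. Put $\tilde P=P(\cdot\,|\mathcal E)$, so that $D(\tilde P\|P)=\Delta$. A tilde marks quantities computed under $\tilde P$.

We have $\tilde H(S|Y^n,G)=0$ and $\tilde{\mathbb E}[-\ln P(S|Z^n,G)]\le\tilde H(S|Z^n,G)+\Delta$. By (2),
$$C_\Sigma+11\ell\sqrt{n\gamma}\le\Delta+\sum_j\big[\tilde I(S;Y_j|V_j)-\tilde I(S;Z_j|V_j)\big].\tag{5}$$

For each $j$, define a distribution $\bar P$ as follows. Draw $(X_j,Y_j,Z_j)$ from its original law. Then draw $(S,V_j)$ from $\tilde P_{SV_j|X_j}$, extended arbitrarily where it is undefined. By (1),
$$\bar I(S;Y_j|V_j)-\bar I(S;Z_j|V_j)\le C_j .\tag{6}$$

Let $d_j^Y=D(\tilde P_{SV_jY_j}\|\bar P_{SV_jY_j})$. Data processing and convexity give
$$d_j^Y\le D(\tilde P_{X_j}\|P_{X_j})+D\big(\tilde P_{Y_j|X^nSGZ^nY^{j-1}}\,\big\|\,P_{Y_j|X_j}\,\big|\,\tilde P\big).$$
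Expand $D(\tilde P\|P)$ by the chain rule in the order $X^n,(S,G),Z^n,Y_1,\dots,Y_n$. Since $P_{X^n}$ is a product distribution, this shows that $\sum_jd_j^Y\le\Delta$. Define $d_j^Z$ in the same way. The order $X^n,(S,G),Y^n,Z_n,\dots,Z_1$ gives $\sum_jd_j^Z\le\Delta$.

Fix $j$, and let $\imath=\ln[\bar P(Y_j|S,V_j)/\bar P(Y_j|V_j)]$. The quantity $\tilde I(S;Y_j|V_j)-\tilde{\mathbb E}\,\imath$ is a difference of two conditional divergences, each lying in $[0,d_j^Y]$. Its absolute value is therefore at most $d_j^Y$.

We have $\bar{\mathbb E}e^{-\imath}\le1$. By convexity of the square,
$$\bar{\mathbb E}e^{\imath}\le\sum_{v,x,y}\bar P(v)\,P_{Y_j|X_j}(y|x)\,\bar P(x|y,v)\le|\mathcal X| .$$
Thus $\bar{\mathbb E}e^{|\imath|}\le e^\ell$, and Jensen's inequality gives $\bar{\mathbb E}e^{|\imath|/\ell}\le e$.

For $0<\tau\le1/\ell$, the power series of the exponential gives $e^{\pm\tau\imath}\le1\pm\tau\imath+(\tau\ell)^2e^{|\imath|/\ell}$. Hence
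$$\ln\bar{\mathbb E}e^{\pm\tau\imath}\le\pm\tau\,\bar{\mathbb E}\,\imath+e\ell^2\tau^2 .$$
The variational inequality $\tilde{\mathbb E}f\le\ln\bar{\mathbb E}e^f+d_j^Y$, applied to $f=\pm\tau\imath$, now yields
$$\big|\tilde I(S;Y_j|V_j)-\bar I(S;Y_j|V_j)\big|\le e\ell^2\tau+(1+1/\tau)\,d_j^Y .$$
The same bound holds for $Z_j$ with $d_j^Z$.

Substitute these bounds and (6) into (5), with $\tau=\sqrt{\gamma/n}/\ell$. We obtain
$$11\ell\sqrt{n\gamma}\le2en\ell^2\tau+(3+2/\tau)\Delta<(2e+5)\,\ell\sqrt{n\gamma}.$$
Since $2e+5<11$, this is a contradiction. ∎
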